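# Minimax Exponents for Covariance Eigenvalues of Sparse Gaussian Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the standard theory of sparse functional data, a bounded number $N$ of observations per curve affects constants but not rates. We show that for eigenvalues of Gaussian curves it enters the exponent. Suppose that $n$ centred Gaussian functions on $[0,1]^d$, with a covariance of Hölder order $q$, are each observed with noise at a fixed number $N\ge2$ of independent locations with known density. The minimax exponent for a separated eigenvalue of fixed index is
$$\min\Big\{\frac12,\ \frac{(N+2)q}{d+4q}\Big\}.$$
The upper bound has no logarithmic factor, and the lower bound matches it up to an arbitrarily small power of $n$. In particular, root-$n$ estimation is possible if and only if $Nq\ge d/2$. When $Nq>d/2$, we construct asymptotically exact confidence intervals of root-$n$ length without knowing $q$. If Gaussianity is replaced by a fourth-moment bound, every fixed $N$ gives the same rate as $N=2$. The upper bound extends to bilinear forms of eigenprojections, and to unknown means that can be estimated accurately enough.

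**Keywords:** covariance operator; eigenvalue; functional data; minimax rate; phase transition; sparse design.

## 1 Introduction

The eigenvalues of a covariance operator measure the variation carried by the functional principal components. They can be estimated at the root-$n$ rate from complete trajectories (Dauxois et al., 1982). Hall et al. (2006) showed that, under second-order smoothness, this rate survives when each trajectory is seen at only a few random locations. Most subsequent theory, like the earlier method of Yao et al. (2005), starts from products of two observations on the same subject. It includes sparse-to-dense rates for the covariance (Zhang and Wang, 2016) and for components of diverging index (Zhou et al., 2025; Yan and Yao, 2026).

Cai, Li and Hu (2026) develop inference for covariance eigensystems across sampling regimes. When the counts are bounded, their Assumption (B2) requires a covariance of Hölder order greater than three for eigenvalue intervals. The closest result at low smoothness is due to Chang and Hu (2026). For a mixed Sobolev class of order $s$ on an interval, they correct for the energy outside a fitted subspace and obtain squared error of order $n^{-1}+(nN)^{-8s/(4s+1)}$. For bounded $N$, this has the elbow at $1/4$ familiar from quadratic functionals (Bickel and Ritov, 1988). On a common grid of $N$ points the minimax rate is $\max(n^{-1/2},N^{-q})$, even for Gaussian curves (Holzmann and Wilk, 2026).

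In these random-design bounds, ten observations per curve give the same exponent as two. We ask how much smoothness root-$n$ eigenvalue inference requires, and whether a few more observations can replace it.

For Gaussian curves and a known design density, we answer both questions. Each additional observation raises the minimax exponent by $q/(d+4q)$ until it reaches $1/2$. The smoothness threshold is $d/(2N)$, whereas it is $d/4$ without Gaussianity. For example, when $d=1$ and $q=1/10$, the exponents for $N=2,3,4,5$ are $2/7$, $5/14$, $3/7$ and $1/2$.

The upper bound rests on the fact that $N$ observations on Gaussian curves supply unbiased regression data for the first $N-1$ powers of the covariance operator. These powers remove successive terms of the smoothing bias. The lower bound hides a change of eigenvalue in the sign of a path through $N+1$ regions, which no single subject can cover. Subjects with nearby design points can cover the path together. We therefore superpose paths at many resolutions, with alternating signs, so that their contributions cancel except on rare configurations of the design.

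Several ingredients are borrowed.

- The generating function of a Gaussian quadratic form goes back to Kac and Siegert (1947). Avagyan et al. (2024) recover covariance eigenvalues of Gaussian optical states from total photon counts in a related way.
- Higher-order correction of a pilot estimator follows Birgé and Massart (1995), Kerkyacharian and Picard (1996) and Robins et al. (2008). Kong and Valiant (2017) estimate spectral moments by products over independent subjects.
- Random-sign priors and moment matching are standard lower-bound tools (Birgé and Massart, 1995; Lepski et al., 1999). The invisibility of the sign of a cycle in smaller submatrices is used by Urschel et al. (2017) for determinantal processes.

Section 2 states the results, Section 3 constructs the estimator, and Section 4 discusses limitations. The supplement contains all proofs.

## 2 Statistical framework and inference

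Let $\mathcal D=[0,1]^d$ and fix $N\ge2$. We observe $(X_{ij},Y_{ij})$, where
$$Y_{ij}=m(X_{ij})+\xi_i(X_{ij})+\sigma(X_{ij})\epsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N. \tag{2.1}$$
The curves $\xi_i$, the locations $X_{ij}$ and the errors $\epsilon_{ij}$ form three independent i.i.d. families. The curves are centred and jointly measurable, with covariance function $G$. The errors have mean zero and variance one. Until Section 2.5, $m=0$.

Let $\mathcal G$ be the operator with kernel $G$ on $L^2(\mathcal D,dx)$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$ and its eigenfunctions are $\psi_1,\psi_2,\dots$. Write $G_r$ for the kernel of $\mathcal G^r$.

**Notation.** The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function or the norm of an operator, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. For $q>0$ put $q_0=\lceil q\rceil-1$. The norm $\|G\|_{\mathcal H^q}$ is the maximum of the supremum norms of the derivatives of order at most $q_0$ and the $(q-q_0)$-Hölder seminorms of those of order $q_0$. Constants $c,C>0$ depend neither on $n$ nor on the law within the class considered.

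Fix an index $k$ and constants $q>0$, $\eta>0$ and $L\ge105$. We use the following conditions.

- **(A1)** The curves are Gaussian and $\|G\|_{\mathcal H^q}\le L$.
- **(A2)** The design density $f$ is known, and $L^{-1}\le f\le L$.
- **(A3)** $\sup_x\sigma^2(x)\le L$ and $\mathbb E\epsilon_{ij}^8\le L$.
- **(A4)** $\lambda_j-\lambda_{j+1}\ge\eta$ for $j\le k$.

Neither $f$ nor $\sigma$ need be continuous. The function $\sigma$ and the error law are unknown. The bound $L\ge105$ only serves to admit standard normal errors. Let $\mathcal P_q$ be the class of laws satisfying (A1)–(A4). All lower bounds assume $\eta\le\eta_0$, where $\eta_0>0$ depends only on $k,N,d,q,L$.

### 2.1 Powers of the covariance operator

Take a block of $N-1$ subjects, labelled $1,\dots,N-1$. Put $(U,U')=(X_{11},X_{12})$ and $W_{ij}=Y_{ij}^2/f(X_{ij})$. For $1\le r\le N-1$, define recursively
$$Z_r=\frac{Y_{11}Y_{12}\prod_{l=3}^{r+1}W_{1l}}{2^{r-1}(r-1)!}-\sum_{j=1}^{r-1}\frac{\prod_{l=1}^{j}W_{rl}}{2^jj!}\,Z_{r-j}. \tag{2.2}$$
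Thus $Z_1=Y_{11}Y_{12}$ is the usual raw covariance, and $Z_2=Y_{11}Y_{12}(W_{13}-W_{21})/2$.

**Proposition 2.1.** *Under (A1)–(A3), for $1\le r\le N-1$,*
$$\mathbb E(Z_r\mid U,U')=G_r(U,U'),\qquad \mathbb E(Z_r^4\mid U,U')\le C.$$

The integrations defining $G_r$ are carried out by the random design within a subject, so they incur no smoothing bias.

### 2.2 Eigenvalues

Define
$$\mathfrak R_n(\mathcal P)=\inf_{\widetilde\lambda}\sup_{P\in\mathcal P}\mathbb E_P|\widetilde\lambda-\lambda_k|,\qquad \rho_N=\min\Big\{\frac12,\frac{(N+2)q}{d+4q}\Big\}.$$

**Theorem 2.1.** *Fix $N\ge2$, $d\ge1$ and $q>0$.*

1. *The estimator of Section 3 satisfies $\sup_{P\in\mathcal P_q}\mathbb E_P|\widehat\lambda_k-\lambda_k|\le Cn^{-\rho_N}$.*
2. *If $\eta\le\eta_0$, then for every $\nu>0$ there is $c_\nu>0$ such that*
$$\mathfrak R_n(\mathcal P_q)\ge c_\nu\max\{n^{-1/2},\,n^{-\rho_N-\nu}\}.$$
*This holds even when $\sigma\equiv1$ and the errors are known to be standard normal.*

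Since $\rho_N=1/2$ exactly when $2Nq\ge d$, the phase transition follows, including its boundary case.

**Corollary 2.1.** *If $\eta\le\eta_0$, then $\mathfrak R_n(\mathcal P_q)=n^{-\rho_N+o(1)}$. Moreover, $\mathfrak R_n(\mathcal P_q)\asymp n^{-1/2}$ if and only if $Nq\ge d/2$.*

The upper bound also applies to deterministic unequal counts $N_i\ge N$, by discarding observations. The same threshold governs confidence intervals.

**Theorem 2.2.** *Fix $0<\alpha<1/2$.*

1. *The interval $\mathcal I_n$ in (3.4) does not depend on $q$. For every $q>d/(2N)$,*
$$\sup_{P\in\mathcal P_q}\big|P(\lambda_k\in\mathcal I_n)-(1-\alpha)\big|\to0,$$
*and its length is $O_p(n^{-1/2})$ uniformly over $\mathcal P_q$.*
2. *Let $q<d/(2N)$ and $\eta\le\eta_0$. If intervals $\mathcal I_n'$ satisfy $\liminf_n\inf_{P\in\mathcal P_q}P(\lambda_k\in\mathcal I_n')\ge1-\alpha$, then for every $\nu>0$,*
$$\liminf_n\sup_{P\in\mathcal P_q}P\big(|\mathcal I_n'|\ge n^{-\rho_N-\nu}\big)\ge1-2\alpha.$$

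Asymptotically exact joint intervals for $\lambda_1,\dots,\lambda_k$ follow from part 1 by using $k$ disjoint subsamples, each at confidence level $(1-\alpha)^{1/k}$.

### 2.3 Eigenfunctions

Weighted averages and contrasts of an eigenfunction are described, free of its sign, by $\pi_k=\langle\psi_k,\phi\rangle\langle\psi_k,\phi'\rangle$.

**Theorem 2.3.** *For fixed bounded measurable $\phi,\phi'$, the estimator of Section 3 satisfies $\sup_{P\in\mathcal P_q}\mathbb E_P|\widehat\pi_k-\pi_k|\le Cn^{-\rho_N}$.*

### 2.4 Non-Gaussian curves

Let $\mathcal P_q^\circ\supset\mathcal P_q$ be obtained by replacing Gaussianity in (A1) with $\sup_x\mathbb E\xi_i^4(x)\le3L^2$.

**Theorem 2.4.** *If $\eta\le\eta_0$, then $\mathfrak R_n(\mathcal P_q^\circ)\asymp n^{-\rho_2}$ for every fixed $N\ge2$.*

This is the quadratic-functional rate, and for $d=1$ it has the form of the bound of Chang and Hu (2026). We include it to show that the gain in Theorem 2.1 cannot be obtained under a fourth-moment condition alone.

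### 2.5 Feasible estimator

**Corollary 2.2.** *Assume (A1)–(A4) with $m$ unknown. Let $\widehat m$ be computed from half of the subjects, with $\|\widehat m-m\|_\infty\le C$. Apply the procedures to the residuals of the other half.*

1. *If $\|\widehat m-m\|^2=O_p(n^{-\rho_N})$, the errors of $\widehat\lambda_k$ and $\widehat\pi_k$ are $O_p(n^{-\rho_N})$.*
2. *If $Nq>d/2$ and $\|\widehat m-m\|^2=o_p(n^{-1/2})$, then $\mathcal I_n$ has limiting coverage $1-\alpha$ and length $O_p(n^{-1/2})$.*

A clipped projection estimator meets both requirements on $\widehat m$ when $m$ lies in a known Hölder ball of order greater than $d/2$.

## 3 Implementation

Put
$$a=\frac qd,\qquad \bar q=\min\Big\{q,\frac d{2N}\Big\},\qquad p=\lfloor\bar q\rfloor+1,\qquad \gamma=\frac{\min(\bar q,1)}{8d},\qquad M=\lceil1/\gamma\rceil.$$
For $J$ a power of $2^d$, divide $\mathcal D$ into $J$ congruent cubes. Let $\Pi_J$ be the orthogonal projection onto piecewise polynomials of degree less than $p$. These spaces are nested.

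For point estimation take $J_1\asymp n$. Take $J_2=J_1$ if $2Na\ge1$, and otherwise
$$J_2\asymp n^{1+\beta},\qquad \beta=\frac{1-2Na}{1+4a}\in(0,1).$$
In the latter case,
$$\rho_N=(1-\beta)/2=a(N+2\beta). \tag{3.1}$$

Split the subjects into disjoint *folds*, each containing $n'\asymp n$ blocks. The number of folds used below is bounded in terms of $M$ and $N$. Each fold estimates $\mathcal G^r$, $r\le N-1$, through the bilinear form
$$\langle g,\widehat T_rg'\rangle=\frac1{n'}\sum_{\text{blocks}}\frac{Z_r\,g(U)g'(U')}{f(U)f(U')}.$$
For an integral operator $A$, set $(A\widehat T_rg')(x)=\langle A(x,\cdot),\widehat T_rg'\rangle$.

### 3.1 Pilot and spectral expansion

Use one fold to compress $\widehat T_1$ to the piecewise constant functions on $J_0\asymp n^{1/8}$ cubes. Symmetrize the resulting kernel and clip it to $[-L,L]$. Call this operator $\mathcal G_0$.

Let $(\lambda^0,\psi^0)$ be its $k$th eigenpair and $P^0=\psi^0\otimes\psi^0$. If $\lambda^0$ is not simple and positive, report zero. Otherwise let $\mathcal S$ be the inverse of $\lambda^0-\mathcal G_0$ on $\{\psi^0\}^\perp$, extended by zero, and put $\mathcal K=\mathcal S-I/\lambda^0$.

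Write $E=\mathcal G-\mathcal G_0$ and
$$\mathcal R(z)=(z-\mathcal G_0)^{-1}=\frac{P^0}{z-\lambda^0}+\sum_{l\ge0}(\lambda^0-z)^l\mathcal S^{l+1}$$
near $\lambda^0$. The truncated perturbation series (Kato, 1966) for the two targets are
$$\lambda^{[M]}=\langle\psi^0,\mathcal G\psi^0\rangle+\sum_{j=2}^M\operatorname{tr}\operatorname*{Res}_{z=\lambda^0}\,(z-\lambda^0)\mathcal R(E\mathcal R)^j,\qquad \pi^{[M]}=\sum_{j=0}^M\operatorname*{Res}_{z=\lambda^0}\langle\phi,\mathcal R(E\mathcal R)^j\phi'\rangle. \tag{3.2}$$
Each residue is a finite sum of products of $E$, $\mathcal S$ and $P^0$, with at least one $P^0$ in every product. Each trace can therefore be written as a sum of terms $\langle\psi^0,\cdots\psi^0\rangle$.

Substitute $E=\mathcal G-\mathcal G_0$ and $\mathcal S=I/\lambda^0+\mathcal K$, without collecting like terms. Each series becomes a known constant plus a linear combination of *words*
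$$\langle g,\mathcal GB_1\mathcal G\cdots B_{r-1}\mathcal Gg'\rangle,\qquad r\le M.$$
Here $g,g'$ are known, and each $B_j$ is the identity or a known integral operator.

### 3.2 Reduction to estimable terms

Let $\Pi=\Pi_{J_1}$ and $Q=I-\Pi$. In each word, replace every identity $B_j$ by $\Pi+Q$ and expand. A *run* is a maximal string of consecutive positions $j$ occupied by $Q$. It is *long* if its length is at least $N-1$. Apply the following rules.

1. Discard terms with two or more long runs, or with a run of length at least $N+1$.
2. If a long run remains, modify it as follows.
   - If its length is $N-1$, replace its first $Q$ by $\Pi_{J_2}-\Pi$.
   - If its length is $N$ and $N\ge3$, replace its second $Q$ by $\Pi_{J_2}-\Pi$.
   - If its length is $N=2$, replace both copies of $Q$ by $\Pi_{J_3}-\Pi$, where $J_1\le J_3\asymp(J_1J_2)^{1/2}$.
3. Expand every remaining $Q$ as $I-\Pi$.

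After rule 2, all runs have length at most $N-2$. The result is therefore a signed sum of *chains*
$$\theta=\langle g,\mathcal G^{r_1}A_1\mathcal G^{r_2}\cdots A_{s-1}\mathcal G^{r_s}g'\rangle,\qquad 1\le r_i\le N-1, \tag{3.3}$$
whose *links* $A_j$ are known integral operators.

Replace each $\mathcal G^{r_i}$ by $\widehat T_{r_i}$, using a fresh fold for every occurrence in every chain. Substitution into (3.2) gives $\widehat\lambda_k$ and $\widehat\pi_k$. Clip them to $[0,2L]$ and to $[-\|\phi\|\|\phi'\|,\|\phi\|\|\phi'\|]$, respectively.

### 3.3 Confidence intervals

Take $\bar q=d/(2N)$ and $J_1=J_2\asymp n/\log n$. Fix an integer $B\ge2$. With one common pilot, compute $B$ copies of $\widehat\lambda_k$ from disjoint collections of folds. Let $\bar\lambda$ and $\widehat s$ be their sample mean and standard deviation. Following the group $t$-statistic approach of Ibragimov and Müller (2010), set
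$$\mathcal I_n=\big[\bar\lambda\pm t_{B-1,1-\alpha/2}\,\widehat s/\sqrt B\big]. \tag{3.4}$$

## 4 Concluding remarks

For sparse Gaussian functional data with a known design density, the product of smoothness and the number of observations per curve decides whether a separated eigenvalue is root-$n$ estimable. Thus there can be a phase transition within the sparse regime.

The results have several limits. Below the threshold we identify the exponent but not possible subpolynomial factors, and the estimator uses $q$. Asymptotically exact intervals are not established at $Nq=d/2$. The index $k$ is fixed, and unknown design densities are not covered. The estimator relies on extensive sample splitting, and we make no claim about efficiency or finite-sample performance.

## Supplement: technical lemmas and proofs

### S1 Proof of Proposition 2.1

Let $V=\|\xi\|^2+\int\sigma^2$. Define
$$v_j=\frac{\mathbb EV^j}{2^jj!},\qquad H_j(x,x')=\frac{\mathbb E\{\xi(x)\xi(x')V^j\}}{2^jj!}.$$
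For a standard normal variable $\zeta$ and small $z$,
$$\mathbb E\big(\zeta^2e^{z\lambda\zeta^2/2}\big)=(1-z\lambda)^{-1}\mathbb Ee^{z\lambda\zeta^2/2}.$$
The Karhunen–Loève scores are independent and symmetric. Hence
$$\mathbb E\big(\xi\otimes\xi\,e^{zV/2}\big)=\mathbb E\big(e^{zV/2}\big)\,\mathcal G(I-z\mathcal G)^{-1}.$$
Comparing coefficients gives $G_r=H_{r-1}-\sum_{j=1}^{r-1}v_jG_{r-j}$.

Given a curve, its observations are independent and each $W_{il}$ has mean $V$. The first term of (2.2) therefore has conditional mean $H_{r-1}(U,U')$. The coefficient of $Z_{r-j}$ has mean $v_j$. It comes from subject $r$, so it is independent of $(Z_{r-j},U,U')$. Induction on $r$ proves the identity.

Each error occurs with degree at most two in each monomial of $Z_r$. The moment bound thus follows from (A2), (A3) and $\sup_xG(x,x)\le L$. ∎

### S2 Upper bounds

If $q>p$, then $p>d/(2N)$, and we may replace $q$ by $p$ after enlarging constants. So assume $q\le p$. Taylor approximation on each cube gives
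$$\|(I-\Pi_J)\mathcal G\|=\|\mathcal G(I-\Pi_J)\|\le CJ^{-a}. \tag{S.1}$$
Also $\|\Pi_J\|_{\rm HS}^2\le CJ$, and $\Pi_J$ is bounded on $L^\infty$ uniformly in $J$.

**Lemma S1.** *In (3.3), suppose that $s$, $\|g\|_\infty$ and $\|g'\|_\infty$ are bounded. Suppose that the links and their adjoints are uniformly bounded on $L^2$ and $L^\infty$. Then the chain estimator $\widehat\theta$ is unbiased and*
$$\operatorname{Var}\widehat\theta\le\frac Cn\prod_{j<s}\Big(1+\frac{\|A_j\|_{\rm HS}^2}n\Big).$$
*If $\max_j\|A_j\|_{\rm HS}^2=o(n)$, then $\widehat\theta-\theta$ is a sum of independent fold averages of centred variables with bounded fourth moments, plus a remainder with second moment $o(1/n)$.*

*Proof.* Let $D_i=\widehat T_{r_i}-\mathcal G^{r_i}$. These are independent and centred. For deterministic $h,h'$ and $A$, Proposition 2.1 gives
$$\mathbb E\langle h,D_ih'\rangle^2\le\frac Cn\|h\|^2\|h'\|^2,\qquad \mathbb E\|AD_ih'\|^2\le\frac Cn\|A\|_{\rm HS}^2\|h'\|^2. \tag{S.2}$$
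The second bound follows from the first by taking $h=A(x,\cdot)$ and integrating over $x$.

Expand $\widehat\theta-\theta$ in the $D_i$. The term indexed by $i_1<\dots<i_t$ is centred and has the form
$$\langle\tilde g,D_{i_1}\tilde A_1D_{i_2}\cdots\tilde A_{t-1}D_{i_t}\tilde g'\rangle.$$
Here $\tilde g,\tilde g'$ are bounded and $\|\tilde A_l\|_{\rm HS}\le C\|A_{i_l}\|_{\rm HS}$. Successive conditioning and (S.2) bound its second moment by $Cn^{-1}\prod_{l<t}(\|A_{i_l}\|_{\rm HS}^2/n)$. This proves the variance bound, and shows that terms with $t\ge2$ are negligible under the extra condition. The terms with $t=1$ are the stated fold averages. ∎

**Lemma S2.** *Let $J_1\le J_2\le J_1^2$. Consider a word in which $g$, $g'$ and the kernels of the non-identity $B_j$ are uniformly bounded. The rules of Section 3.2 change its value by at most $C\tau$, where*
$$\tau=J_1^{-(N-2)a}J_2^{-2a}.$$
*In each resulting chain, the links have squared Hilbert–Schmidt norm $O(J_1)$, except possibly one of order $J_2$ or two of order $J_3$.*

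*Proof.* A run of length $\ell$ is adjacent to $\ell+1$ factors $\mathcal G$, and different runs are adjacent to different factors. Since $Q^2=Q$, (S.1) bounds the contribution of each such factor by $CJ_1^{-a}$.

A term discarded by rule 1 has at least $\min(2N,N+2)=N+2$ such factors. It is therefore $O(J_1^{-(N+2)a})$, which is $O(\tau)$ because $J_2\le J_1^2$.

In the first two cases of rule 2, the error is the same term with $I-\Pi_{J_2}$ in the modified position. The two adjacent factors contribute $O(J_2^{-2a})$. The other $\ell-1\ge N-2$ factors adjacent to the run contribute $O(J_1^{-(N-2)a})$.

In the third case, the error is a sum of two terms. Each has $I-\Pi_{J_3}$ in one position and a subprojection of $Q$ in the other. Its order is
$$J_3^{-2a}J_1^{-a}\asymp J_1^{-2a}J_2^{-a}\le J_2^{-2a}=\tau.$$
Rule 3 is exact. The statement about links holds because at most one run is modified. ∎

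**Proof of Theorem 2.1(1) and Theorem 2.3.** It suffices to consider large $n$. The Hilbert–Schmidt bias of the unclipped pilot is $O(J_0^{-\min(q,1)/d})=O(n^{-\gamma})$. By (S.2), its stochastic error has second moment $O(J_0^2/n)=O(n^{-3/4})$. Symmetrization and clipping do not increase the error. Markov's inequality at level $n^{-1/8}$ shows that
$$\mathcal E=\{\|E\|_{\rm HS}\le Cn^{-\gamma}\}$$
has probability at least $1-Cn^{-1/2}$. The estimators are bounded, so $\mathcal E^c$ contributes $O(n^{-1/2})$ to the risks. Condition on a pilot in $\mathcal E$.

By Weyl's inequality, $\lambda^0$ is simple and lies at distance at least $3\eta/4$ from the rest of the spectrum of $\mathcal G_0$, including zero. The circle $\mathcal C=\{|z-\lambda^0|=\eta/2\}$ encloses $\lambda_k$ and no other spectral point of $\mathcal G$. On $\mathcal C$ we have $\|\mathcal R\|\le4/\eta$ and $(z-\mathcal G)^{-1}=\sum_{j\ge0}\mathcal R(E\mathcal R)^j$. Moreover,
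$$\lambda_k-\lambda^0=\operatorname{tr}\frac1{2\pi i}\oint_{\mathcal C}(z-\lambda^0)(z-\mathcal G)^{-1}dz,\qquad \pi_k=\frac1{2\pi i}\oint_{\mathcal C}\langle\phi,(z-\mathcal G)^{-1}\phi'\rangle\,dz.$$
In the first formula, the terms $j=0$ and $j=1$ contribute $0$ and $\langle\psi^0,E\psi^0\rangle$. For $j\ge2$, the trace norm of $\mathcal R(E\mathcal R)^j$ is at most $(C\|E\|_{\rm HS})^j$. Both truncation errors in (3.2) are therefore $O(n^{-1})$.

The function $\psi^0=\mathcal G_0\psi^0/\lambda^0$ is uniformly bounded. Applying $\lambda^0\mathcal S=I-P^0+\mathcal G_0\mathcal S$ twice gives
$$\mathcal K=-\frac{2P^0}{\lambda^0}+\frac{\mathcal G_0+\mathcal G_0\mathcal S\mathcal G_0}{(\lambda^0)^2}.$$
Hence $\mathcal K$ has a uniformly bounded kernel. The number of words and their coefficients are also bounded, so Lemmas S1 and S2 apply.

With $J_1\asymp n$, the conditional root mean squared error is at most
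$$C\big\{n^{-1}+n^{-(N-2)a}J_2^{-2a}+J_2^{1/2}/n\big\}.$$
If $2Na\ge1$, this is $O(n^{-1/2})$. Otherwise it is $O(n^{-\rho_N})$ by (3.1). ∎

**Proof of Theorem 2.2(1).** Take any sequence of laws in $\mathcal P_q$ and of pilots in $\mathcal E$. Before clipping, the conditional bias is $O\{n^{-1}+(n/\log n)^{-Na}\}=o(n^{-1/2})$. All links have squared Hilbert–Schmidt norm $o(n)$.

By Lemma S1, $\sqrt n(\widehat\lambda_k-\lambda_k)$ is, up to $o_p(1)$, a normalized sum of independent centred variables with bounded fourth moments. Its variance $\omega_n^2$ is bounded above. It is also bounded below. Indeed, the leading chain $\langle\psi^0,\mathcal G\psi^0\rangle$ has its own fold, and conditioning on the curve gives
$$\operatorname{Var}\Big\{\frac{Z_1\psi^0(U)\psi^0(U')}{f(U)f(U')}\Big\}\ge\operatorname{Var}\big(\langle\xi,\psi^0\rangle^2\big)=2\langle\psi^0,\mathcal G\psi^0\rangle^2\ge\eta^2.$$

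Lyapunov's theorem yields $\sqrt n(\widehat\lambda_k-\lambda_k)/\omega_n\Rightarrow\mathcal N(0,1)$. Clipping has no asymptotic effect because $\eta\le\lambda_k\le L$. Given the pilot, the $B$ copies are i.i.d., so their $t$-statistic converges to $t_{B-1}$, and $\widehat s=O_p(n^{-1/2})$. Uniformity follows because the sequences were arbitrary. ∎

**Proof of Corollary 2.2.** Condition on $u=m-\widehat m$. In Section S1, $\xi$ is replaced by $\xi+u$. The quantities $v_j$ and $H_j$ become real-valued and Hilbert–Schmidt-valued polynomials in $u\in L^2$, with bounded coefficients. They are even in $u$, because $\xi$ is symmetric.

The conditional mean of $Z_r$ therefore changes by $O(\|u\|^2)$ in Hilbert–Schmidt norm. Its conditional fourth moment remains bounded. Lemma S1 holds with the new mean operators, and the mean of every chain changes by $O(\|u\|^2)$.

The pilot error increases by $O(\|u\|^2)=o_p(n^{-\gamma})$, since $\gamma<\rho_N$. Finally, $\operatorname{Var}(\langle\xi+u,\psi^0\rangle^2)\ge2\langle\psi^0,\mathcal G\psi^0\rangle^2$. The two preceding proofs now apply with an additional bias $O(\|u\|^2)$. ∎

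### S3 Lower bounds

**Lemma S3.** *Fix an integer $r_*\ge1$ and a bound on the matrix dimension. Let $I\preceq\Sigma\preceq CI$. Let $\Xi^+,\Xi^-$ be random symmetric matrices of norm at most $\zeta$. Suppose that all joint moments of their entries of order at most $r_*$ differ by at most $\Delta$. For sufficiently small $\zeta$, the squared Hellinger distance between the mixtures $\mathbb E\,\mathcal N(0,\Sigma+\Xi^\pm)$ is at most $C(\Delta+\zeta^{r_*+1})^2$.*

*Proof.* Let $p_\Xi$ be the density of $\mathcal N(0,\Sigma+\Xi)$. For $\|\Xi\|\le\zeta$, we have $p_\Xi(y)\ge ce^{-C\zeta|y|^2}p_0(y)$. Its derivatives in $\Xi$ of order at most $r_*+1$ are bounded by
$$F(y)=C(1+|y|)^{2r_*+2}e^{C\zeta|y|^2}p_0(y).$$
Taylor expansion at $\Xi=0$ shows that the mixture densities satisfy $|p^+-p^-|\le C(\Delta+\zeta^{r_*+1})F$. The squared Hellinger distance is at most $\int(p^+-p^-)^2/p^-$, and $\int F^2/p^-\le C$ for small $\zeta$. ∎

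**Proof of Theorems 2.1(2) and 2.2(2).** Take $\sigma\equiv1$ and standard normal errors. Choose smooth functions $\chi_0,\dots,\chi_N,\chi_1',\dots,\chi_{k-1}'$ with unit norms and disjoint supports. Call the support of $\chi_j$ *region $j$*. Write $g^{\otimes2}=g\otimes g$ and set
$$G_*=\kappa\Big\{\sum_{j<k}4(j+1)(\chi_j')^{\otimes2}+2\chi_0^{\otimes2}+2\chi_N^{\otimes2}+\chi_0\otimes\chi_N+\chi_N\otimes\chi_0\Big\},$$
where $\kappa>0$ is chosen so that $\|G_*\|_{\mathcal H^q}\le L/2$. Its $k$th eigenvalue is $3\kappa$, and its first $k$ gaps are at least $2\kappa$. Put $\eta_0=\kappa$.

The experiments with covariances $G_*$ and $(1+n^{-1/2})G_*$ have bounded Kullback–Leibler divergence. Le Cam's two-point argument gives $\mathfrak R_n(\mathcal P_q)\ge cn^{-1/2}$.

It remains to treat $2Na<1$ and large $n$. Fix $\nu>0$ so small that $\rho_N+(N+2)a\nu<1/2$. Constants below may depend on $\nu$. Put
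$$b=\lceil\beta/\nu\rceil,\qquad h_l=n^{-\{1+\nu(1+l)\}/d}\quad(l=0,1,\dots),\qquad \delta=n^{-a\{N(1+\nu)+2\nu b\}}.$$
By (3.1),
$$n^{-1/2}\ll n^{-\rho_N-(N+2)a\nu}\le\delta\le n^{-(1-\beta)/2}. \tag{S.3}$$

*Step 1: two systems of weights.* For $\mathbf l=(l_1,\dots,l_{N-1})\in\mathbb N_0^{N-1}$, write $|\mathbf l|=\sum_jl_j$. Let $\mu(\mathbf l)$ be the coefficient of $z^{b-|\mathbf l|}$ in $(1-z)^{N-2}$, taken as zero when $|\mathbf l|>b$. This is an integer-valued function with finite support.

Summing over one coordinate multiplies the generating function by $(1-z)^{-1}$. The marginal $\mu_I(\mathbf l_I)$ on a set $I$ of coordinates is thus the coefficient of $z^{b-|\mathbf l_I|}$ in $(1-z)^{|I|-1}$. Consequently,
$$\sum_{\mathbf l}\mu(\mathbf l)=1,\qquad \mu_I(\mathbf l_I)=0\quad\text{if }I\ne\emptyset\text{ and }|\mathbf l_I|+|I|\le b. \tag{S.4}$$

Next fix an integer $r_*\ge\max(N,1/a)$. There are positive numbers $t_e,t_e'$, $1\le e\le r_*$, such that
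$$\sum_e\{t_e^r-(t_e')^r\}=\tau_0\,\mathbf 1(r=N),\qquad 1\le r\le r_*, \tag{S.5}$$
with $\tau_0>0$. Indeed, the power-sum map has a nonsingular Vandermonde Jacobian at any point with distinct coordinates, so it is locally onto. By homogeneity, all these numbers can be made as small as required.

*Step 2: the priors.* Choose a smooth function $\vartheta$ supported in $[-1,1]^d$ with $\sum_{\mathbf i\in\mathbb Z^d}\vartheta^2(x-\mathbf i)=1$. A *field of level $l$ in region $j$* is
$$u(x)=\chi_j(x)\sum_{\mathbf i}s_{\mathbf i}\,\vartheta(x/h_l-\mathbf i),$$
where the $s_{\mathbf i}$ are independent uniform signs. Its covariance is $\chi_j(x)\chi_j(x')\Gamma_l(x,x')$, where
$$\Gamma_l(x,x)=1,\qquad|\Gamma_l|\le1,\qquad\Gamma_l(x,x')=0\ \text{ if }|x-x'|_\infty>2h_l. \tag{S.6}$$

For $\mathbf l$ in the support of $\mu$, let $u_j$, $1\le j<N$, be independent fields of level $l_j$ in region $j$. Put $u_0=\chi_0$, $u_N=\chi_N$ and $l_0=l_N=0$. Define
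$$w_j=n^{-a\{1+\nu(1+l_{j-1}+l_j)\}},\qquad 1\le j\le N,$$
and then multiply $w_1$ by $n^{-2a\nu(b-|\mathbf l|)}\le1$. This ensures that
$$\prod_{j=1}^Nw_j=\delta,\qquad w_j\le\min(h_{l_{j-1}},h_{l_j})^q.$$
The *path kernels*
$$K_{\mathbf l}^\pm=\sum_{j=1}^{N-1}w_j(u_{j-1}+u_j)^{\otimes2}+w_N(u_{N-1}\pm u_N)^{\otimes2}$$
are positive semidefinite and uniformly $O(n^{-a})$. Derivatives of order $r$ of a level-$l$ field are $O(h_l^{-r})$, so $\|K_{\mathbf l}^\pm\|_{\mathcal H^q}\le C$.

For $\omega\in\{+,-\}$, define
$$G^\omega=G_*+\sum_{\mathbf l}\ \sum_{\text{copy}=1}^{|\mu(\mathbf l)|}\ \sum_{e=1}^{r_*}\Big\{t_eK_{\mathbf l}^{\,\omega\operatorname{sgn}\mu(\mathbf l)}+t_e'K_{\mathbf l}^{-\omega\operatorname{sgn}\mu(\mathbf l)}\Big\}.$$
Every path kernel in this sum uses fresh independent fields. The number of summands does not depend on $n$. For small $t_e,t_e'$ and large $n$, every realization satisfies (A1) and (A4).

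Let $\mathbb Q^\omega$ be the law of the data when $G^\omega$ is drawn once and all $n$ Gaussian curves have that covariance.

*Step 3: separation of the eigenvalues.* Consider the finite family consisting of $\chi_0,\chi_N$, the $\chi_j'$ and all the fields. Its Gram matrix is $I+O_p(n^{-1/2})$. To see this, note that functions with different supports are orthogonal. Within a region, inner products of distinct fields have mean zero, and squared norms have mean one. Boundedness and dependence range at most $2h_0$ bound their variances by $Ch_0^d\le C/n$.

Let $\mathbf A^\omega$ be the deterministic coefficient matrix of $G^\omega$ in this family, and let $\lambda^\omega$ be its $k$th eigenvalue. The nonzero eigenvalues of $G^\omega$ are those of $\mathbf A^\omega$ multiplied on both sides by the square root of the Gram matrix. Weyl's inequality gives
$$\lambda_k(G^\omega)=\lambda^\omega+O_p(n^{-1/2}),\qquad\lambda^\omega\to3\kappa. \tag{S.7}$$

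The $\chi_j'$ coordinates decouple. Eliminate the field coordinates by a Schur complement. A number $\lambda$ near $3\kappa$ is an eigenvalue of $\mathbf A^\omega$ exactly when
$$\{\lambda-F_0(\lambda)\}\{\lambda-F_N(\lambda)\}=\{\kappa+\omega F(\lambda)\}^2.$$
The diagonal terms $F_0,F_N$ do not depend on $\omega$, because the last edge of a path enters them only through its square. They equal $2\kappa+o(1)$ and have derivatives $o(1)$.

Consider a path with amplitude $t$, and let $\mathbf C$ be its tridiagonal interior block, which is $o(1)$. Its contribution to the off-diagonal entry is its sign times $t^N\delta/\det(\lambda-\mathbf C)$. By (S.4) and (S.5),
$$F(\lambda)=\tau_0\delta\lambda^{1-N}+o(\delta).$$
The positive square root of the left side of the eigenvalue equation has derivative $1+o(1)$. Subtracting the square-root equations for the two signs yields
$$\lambda^+-\lambda^-=\{2\tau_0(3\kappa)^{1-N}+o(1)\}\,\delta. \tag{S.8}$$

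*Step 4: clusters of subjects.* Condition on the design. Join two subjects if they have design points within supremum distance $2h_0$. Different connected components involve disjoint sets of signs, so their data are independent under both mixtures.

Fix an integer $s_*>1/\nu$. A component with more than $s_*$ subjects contains a tree on $s_*+1$ subjects. The probability that such a tree exists is at most
$$Cn^{s_*+1}h_0^{ds_*}=Cn^{1-\nu s_*}\to0.$$
We may therefore restrict attention to designs whose components have at most $s_*$ subjects.

The data of one component have law $\mathbb E\,\mathcal N(0,\Sigma+\Xi^\omega)$. Here $\Sigma$ comes from $G_*$ and the noise. The matrix $\Xi^\omega$ has entries $G^\omega-G_*$ at pairs of observations from the same subject, and zeros elsewhere. Its norm is $O(n^{-a})$.

*Step 5: cancellation of cumulants.* Joint cumulants add over independent summands and are homogeneous. By (S.5), the joint cumulants of the entries of $\Xi^+$ and $\Xi^-$ agree at all orders $r\le r_*$ other than $N$. At order $N$, their difference is
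$$\tau_0\sum_{\mathbf l}\mu(\mathbf l)\{\operatorname{cum}(K_{\mathbf l}^+)-\operatorname{cum}(K_{\mathbf l}^-)\}, \tag{S.9}$$
evaluated at the chosen $N$ entries.

Consider a product of entries of one path kernel. A nonzero entry joins a region to itself or to a neighbouring region. Let $n_j$ count the entries joining regions $j-1$ and $j$. Each interior field is symmetric, so a nonzero expectation requires $n_j+n_{j+1}$ to be even for $1\le j<N$. The expectation depends on the path's sign only if $n_N$ is odd. In that case every $n_j$ is odd.

Hence moments of $K_{\mathbf l}^+$ and $K_{\mathbf l}^-$ of order less than $N$ agree. Their cumulant difference at order $N$ equals their moment difference. It vanishes unless the entries can be labelled $(o_{j-1}',o_j)$, $1\le j\le N$, where $o_{j-1}'$ and $o_j$ are observations of one subject in regions $j-1$ and $j$. It then equals
$$2\delta\,\chi_0(X_{o_0'})\chi_N(X_{o_N})\prod_{j=1}^{N-1}\chi_j(X_{o_j})\chi_j(X_{o_j'})\,\Gamma_{l_j}(X_{o_j},X_{o_j'}).$$

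Let $I=\{1\le j<N:o_j\ne o_j'\}$. This set is nonempty, since otherwise one subject would have observations in $N+1$ disjoint regions. For $j\notin I$, the factor $\Gamma_{l_j}$ equals one. The sum (S.9) therefore involves only the marginal $\mu_I$.

It follows that (S.9) is always $O(\delta)$. By (S.4) and (S.6), it is zero unless some $\mathbf l_I$ in the support of $\mu_I$ satisfies
$$|\mathbf l_I|+|I|\ge b+1,\qquad |X_{o_j}-X_{o_j'}|_\infty\le2h_{l_j}\quad\text{for all }j\in I. \tag{S.10}$$
Call a component *exceptional* if it contains such a configuration.

*Step 6: counting.* For a given $I$, the subject can change along the configuration only at positions in $I$. There are thus $O(n^{|I|+1})$ choices of observation indices. The $2|I|$ indices in (S.10) must be distinct, because different pairs lie in different regions. For each such choice, (S.10) has probability at most
$$C\prod_{j\in I}h_{l_j}^d\le Cn^{-|I|-\nu(b+1)}.$$
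The expected number of exceptional components is therefore $O(n^{1-\nu(b+1)})=O(n^{1-\beta-\nu})$.

Moments are polynomials in cumulants. Lemma S3 applies with $\Delta=C\delta$ on exceptional components and with $\Delta=0$ on the others. Squared Hellinger distance is subadditive over independent components. Its expectation over the retained designs is at most
$$C\delta^2n^{1-\beta-\nu}+Cn^{1-2a(r_*+1)}\to0,$$
by (S.3) and the choice of $r_*$. Hence $\|\mathbb Q^+-\mathbb Q^-\|_{\rm TV}\to0$.

*Step 7: conclusion.* By (S.3), (S.7) and (S.8), the two priors concentrate $\lambda_k$ within $o_p(\delta)$ of two values that are $c\delta$ apart.

Comparing an estimator with their midpoint defines a test, whose two error probabilities sum to at least $1-o(1)$. This gives $\mathfrak R_n(\mathcal P_q)\ge c\delta$.

An interval with the stated coverage must meet small neighbourhoods of both values with $\mathbb Q^+$-probability at least $1-2\alpha-o(1)$. Its length is then at least $c\delta$. Since $\nu$ can be taken arbitrarily small, (S.3) proves both assertions. ∎

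### S4 Proof of Theorem 2.4

The estimator for $N=2$ uses only $Z_1=Y_{11}Y_{12}$. Its risk bound needs only $\mathbb E(Z_1\mid U,U')=G(U,U')$ and a bounded conditional second moment. Both hold on $\mathcal P_q^\circ$, which gives the upper bound. The lower bound $cn^{-1/2}$ is inherited from $\mathcal P_q$.

Now let $a<1/4$. Take $h^{-d}=C_1n^{2/(1+4a)}$, and let $u$ be a field of scale $h$ in region 1. With $\psi_*=(\chi_0+\chi_N)/\sqrt2$ and a small fixed $t>0$, put
$$G_u=G_*+3\kappa\{(\psi_*+th^qu)^{\otimes2}-\psi_*^{\otimes2}\}.$$
This is a covariance with $\|G_u\|_{\mathcal H^q}\le L$. Compare two models, both within $\mathcal P_q^\circ$ for large $n$.

- One field $u$ is drawn, and all curves are Gaussian with covariance $G_u$. Then $\lambda_k=3\kappa(1+t^2h^{2q}\|u\|^2)$, and $\|u\|^2\to1$ in probability.
- Each subject draws its own $u$, and then a Gaussian curve with covariance $G_u$. The curves are i.i.d. with covariance $\mathbb EG_u$, and $\lambda_k=3\kappa$.

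Form components as in Step 4, with $h$ in place of $h_0$. Since $2/(1+4a)>1$, their sizes are bounded by a constant with probability tending to one.

Single-subject components have the same law in both models. For larger components, the random covariance matrices have equal means. Lemma S3 with $r_*=1$ and $\zeta=Ch^q$ bounds each squared Hellinger distance by $Ch^{4q}$. The expected number of these components is $O(n^2h^d)$.

The expected total is at most $Cn^2h^{d+4q}=CC_1^{-(1+4a)}$, which is small for large $C_1$. The testing argument of Step 7 gives the lower bound $ch^{2q}\asymp n^{-4a/(1+4a)}=n^{-\rho_2}$. ∎
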